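# Stochastic Approximation Without Sign or Continuity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A univariate Robbins–Monro process is known to possess a limit if its regression function is continuous, or if a sign condition makes the process nonexpansive. We ask when both hypotheses can be dropped. For nonincreasing step sizes and symmetric noise of finite variance the answer is exact. The process has a limit for every Borel regression function bounded by $K$ if and only if the noise has a density, can exceed $K$, and has an exponential moment. Thus Gaussian noise always forces convergence, while uniform noise on $[-K,K]$ and Student noise make the process oscillate forever for a generic regression function. The convergence theorem extends to martingale noise, and fails for nonmonotone step sizes.

## 1 Introduction

Let $g:\mathbb R\to\mathbb R$ be a Borel function. The algorithm of Robbins and Monro (1951) is

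$$X_n=X_{n-1}-\alpha_nU_n,\qquad U_n=g(X_{n-1})+\xi_n,\qquad n\ge1, \tag{1.1}$$

where the $\alpha_n$ are positive constants and the $\xi_n$ are martingale differences. Almudevar (2022) separates its analysis into two parts. Linear growth of $g$ and the sign condition $xg(x)>0$, $x\neq 0$, make the process nonexpansive, so that it has a limit. A further condition of Blum (1954) makes it contractive, so that the limit is zero. Neither part uses continuity.

For continuous $g$, however, a limit exists without any sign condition. Each of the two hypotheses is therefore dispensable when the other holds, and it is natural to ask whether the existence of a limit requires anything of a bounded $g$ beyond measurability.

The closest result we know is that of Hill, Lane and Sudderth (1980) for urn processes. Their argument covers discontinuous drifts, unless the points at which the drift oscillates in sign are dense in an interval (see Pemantle, 2007, Section 2.4). The general theory of discontinuous drifts compares (1.1) with a differential inclusion (Benaïm, Hofbauer and Sorin, 2005), which for noise with a density may be taken to be Filippov's (Borkar and Shah, 2023). But suppose $g=\pm1$, with each value taken on a set of positive measure in every interval. The inclusion is then $\dot x\in[-1,1]$, and neither approach gives any information about convergence.

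We show that the answer depends on the noise distribution, whose tails must be neither too light nor too heavy. Section 2 gives the characterization and applies it to stochastic gradient descent. Section 3 gives the convergence theorem for martingale noise, and Section 4 the converse results. Proofs and technical lemmas are collected in the appendices. We write $|B|$ for the Lebesgue measure of a set $B$.

## 2 Main Result

We use the following assumptions.

- **(A1)** $\alpha_n$ is nonincreasing, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.
- **(A2)** The $\xi_n$ are independent copies of a variable $\xi$ with mean zero and finite variance, and are independent of $X_0$.
- **(A3)** For some $c\in(0,1]$ and all large $x$,
$$\min\{P(\xi>cx),\,P(\xi<-cx)\}\ge cP(|\xi|>x).$$

Assumption (A3) says that the two tails are comparable. It holds for all symmetric distributions and all bounded ones. Given $K>0$, consider three conditions on the noise.

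- **(B1)** $\xi$ has a density.
- **(B2)** $P(|\xi|>K)>0$.
- **(B3)** $Ee^{\lambda|\xi|}<\infty$ for some $\lambda>0$.

We say that the process *oscillates* if $\liminf_nX_n=-1$ and $\limsup_nX_n=1$ a.s.

**Theorem 2.1.** Suppose (A1)–(A3) hold, and fix $K>0$.

(i) If (B1)–(B3) hold, then for every Borel $g$ with $|g|\le K$ and every $X_0$, the process (1.1) has a limit in $[-\infty,\infty]$ a.s.

(ii) If any of (B1)–(B3) fails, there is a Borel $g$ with $|g|\le K$ for which the process oscillates from Lebesgue almost every starting value.

Statement (i) follows from Corollary 3.1, and Statement (ii) from Theorems 4.1 and 4.2. Infinite limits must be allowed, as a nonzero constant $g$ shows.

Gaussian, Laplace and logistic noise therefore give convergence for every bounded Borel $g$. Uniform noise on $[-1,1]$ gives convergence whenever $\sup|g|<1$, but not for all $g$ with $\sup|g|=1$. Student noise of finite variance fails for every $K$, however many moments it has. In all these cases $\sum\alpha_n\xi_n$ converges a.s., so the noise condition of the nonexpansive theory does not distinguish between them.

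### 2.1 Stochastic Gradient Descent

Let $f:\mathbb R\to\mathbb R$ be $K$-Lipschitz, and let $g=f'$ where the derivative exists and $g=0$ elsewhere. Under (B1) each $X_n$, $n\ge1$, is a.s. a point of differentiability, and (1.1) is stochastic gradient descent.

Convergence theorems for nonsmooth objectives usually assume a chain rule along curves and a Sard property (Davis et al., 2020). Without such structure, deterministic subgradient sequences can behave badly (Daniilidis and Drusvyatskiy, 2020; Ríos-Zertuche, 2020). Li and Hu (2026) contrast bounded and Gaussian noise for a different question, the avoidance of repulsive points.

By Theorem 2.1, no structure is needed in one dimension when (B1)–(B3) hold: almost every bounded trajectory converges, for every such $f$. The limit is Clarke critical. Otherwise $f'$ would have one sign and be bounded away from zero almost everywhere near the limit, and $\sum\alpha_ng(X_{n-1})$ would diverge.

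## 3 Martingale Noise

For convergence we need neither independence nor control of both tails. Suppose $X_n$ and $\xi_n$ are adapted to a filtration $\{\mathcal F_n\}$, and write $E_n,P_n$ for conditioning on $\mathcal F_n$. In the following assumptions $C$ and $\lambda$ are positive constants.

- **(C1)** $g$ is Borel and $|g(x)|\le C(1+|x|)$.
- **(C2)** $E_{n-1}\xi_n=0$ and $E_{n-1}[\xi_n^2+e^{-\lambda\xi_n}]\le C$.
- **(C3)** There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, a.s., the conditional law of $\xi_n$ given $\mathcal F_{n-1}$ gives mass at most $\omega(|B|)$ to every Borel set $B$.
- **(C4)** For each $R$ there is $\eta_R>0$ such that $P_{n-1}(U_n>0)\ge\eta_R$ on $\{|X_{n-1}|\le R\}$.

**Theorem 3.1.** If (A1) and (C1)–(C4) hold, then $X_n$ has a limit in $[-\infty,\infty]$ a.s. The limit is finite if $xg(x)\ge0$ outside a bounded set.

The idea is that a single density point of $\{g\ge\delta\}$, $\delta>0$, acts as a barrier to upward motion. The drift may point upward on a sparse set near that point. By (C3) and (C4), each piece of this set gives the process only a bounded advantage, while by (C2) the cost of crossing the remainder grows exponentially.

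**Corollary 3.1.** Suppose (A1) and (A2) hold, and $Ee^{\lambda\xi}<\infty$ for some $\lambda\ne0$. Then the conclusion of Theorem 2.1 (i) holds if and only if (B1) and (B2) hold.

## 4 Oscillating Processes

### 4.1 Bounded and Heavy-Tailed Noise

Let $\mathcal G_K$ be the set of Borel functions with $|g|\le K$ and $g(x)=K\operatorname{sgn}x$ for $|x|>1$. Identifying functions that agree almost everywhere, it is a complete metric space under the $L_1$ distance.

**Theorem 4.1.** Suppose (A1), (A2) and (B1) hold. Suppose also that either

(a) $|\xi|\le K$ a.s., or

(b) (A3) holds and (B3) fails.

Then for a residual set of $g\in\mathcal G_K$ the process oscillates from every starting value. Moreover, every $g\in\mathcal G_K$ acquires this property after a suitable change on a set of arbitrarily small measure.

The last statement applies to $g(x)=K\max\{-1,\min\{1,x\}\}$, which satisfies Blum's conditions.

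The proof uses the ratchet principle of statistical physics, by which an asymmetric periodic medium turns fluctuations into transport (Reimann, 2002). We construct periodic sets of arbitrarily small density such that an upward drift on the set moves the process upward, whatever the drift elsewhere. Under (a) the set contains intervals that cannot be crossed downward. Under (b) it is a finite stage of a Cantor-type construction.

### 4.2 Singular Noise

**Theorem 4.2.** Suppose (A1) and (A2) hold and (B1) fails. For every $K>0$ there is a Borel $g$ with $|g|\le K$ for which the process oscillates from almost every starting value.

Here $g$ is built so that the position of the process reveals the current step size. This is to be expected for discrete noise. The theorem shows that an arbitrarily small singular component suffices.

### 4.3 Nonmonotone Step Sizes

The nonexpansive theory does not require monotone step sizes, but Theorem 2.1 (i) does.

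**Theorem 4.3.** Suppose (A2) holds with $\xi$ standard normal. There are $g\in\mathcal G_1$ and positive $\alpha_n$, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, for which the process oscillates from almost every starting value.

Under (A1) and (A2), our results leave one class of distributions undecided: densities that violate (A3) and have no exponential moment on either side.

## Appendix A: Proof of Theorem 3.1, with Technical Lemmas

The first lemma is a form of the standard last-crossing argument, as used in Pemantle (2007) and Almudevar (2022). We also apply it to reflected sequences.

**Lemma A.1.** Let $x_n=x_{n-1}+d_n+e_n$, where every sum of consecutive $e_n$ has modulus at most $\rho$. Let $-\infty\le a<b$ and $v_n\ge0$. Suppose $d_n\ge v_n$ when $a\le x_{n-1}\le b$, and $x_{n-1}+d_n\ge b-\rho$ when $x_{n-1}>b$. If $\min\{x_0,b-\rho\}-\rho\ge a$, then for all $n$

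$$x_n\ge\min\{x_0+v_1+\dots+v_n,\ b-\rho\}-\rho .$$

*Proof.* By induction we may assume $x_0,\dots,x_{n-1}\ge a$. If none of these exceeds $b$, sum the increments. Otherwise take the last $i\le n$ with $x_{i-1}>b$. Then $x_n\ge b-\rho+e_i+\dots+e_n\ge b-2\rho$. ∎

The next lemma modifies the exponential supermartingale of Hajek (1982) to allow a set on which the drift condition fails.

**Lemma A.2.** Given $\lambda,C,\eta>0$, there are $\theta,\Lambda>0$ with the following property. Let $R>0$, let $\mathcal B$ be a finite set of integers, and let $Y_j$ be adapted with $Y_0\le R/2$. Suppose its increments $S_j$ satisfy

$$E_{j-1}[S_j^2+e^{\lambda S_j}]\le C,\qquad P_{j-1}(S_j\le-2)\ge\eta,$$

and $E_{j-1}S_j\le-1$ on $\{\lfloor Y_{j-1}\rfloor\notin\mathcal B\}$. Then

$$P(Y_j\ge R\text{ for some }j)\le\exp(\Lambda\,\#\mathcal B-\theta R/2).$$

*Proof.* For $\theta\le\lambda/2$ we have $e^{\theta s}\le1+\theta s+C_\lambda\theta^2(s^2+e^{\lambda s})$. We may therefore fix such a $\theta$ so that $E_{j-1}e^{\theta S_j}\le1$ whenever $E_{j-1}S_j\le-1$. Choose $\Lambda>0$ with $\eta e^{\Lambda-2\theta}\ge C/\theta$, and put

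$$\psi(y)=\theta y-\Lambda\,\#\{i\in\mathcal B:i\le y\},\qquad F(y)=\int_{-\infty}^ye^{\psi(u)}du .$$

Since $\psi(y)-\theta y$ is nonincreasing, for $s$ of either sign

$$F(y+s)-F(y)\le e^{\psi(y)}(e^{\theta s}-1)/\theta. \tag{A.1}$$

Let $y=Y_{j-1}$. If $\lfloor y\rfloor\notin\mathcal B$, then (A.1) gives $E_{j-1}F(Y_j)\le F(y)$.

If $i=\lfloor y\rfloor\in\mathcal B$, then $\psi\ge\psi(y)+\Lambda-2\theta$ on $[i-1,i)$. An increment $S_j\le-2$ thus lowers $F$ by at least $e^{\psi(y)+\Lambda-2\theta}$. By (A.1), positive increments contribute at most $e^{\psi(y)}C/\theta$ in expectation. Again $E_{j-1}F(Y_j)\le F(y)$.

Hence $F(Y_j)$ is a positive supermartingale. The result follows from the maximal inequality, since $F(Y_0)\le e^{\theta R/2}/\theta$ and $F(R)\ge e^{\theta R-\Lambda\#\mathcal B}/\theta$. ∎

Define the *epochs* $\mathcal N_k=\{n:2^{-k-1}<\alpha_n\le2^{-k}\}$, $k\ge0$. Under (A1) these are consecutive, possibly empty, intervals of integers, and $\#\mathcal N_k=O(4^k)$.

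### A.1 Proof of Theorem 3.1

Let $\delta>0$ and let $x^*$ be a density point of $\{g\ge\delta\}$. We first show that

$$P(\liminf X_n<x^*<\limsup X_n)=0. \tag{A.2}$$

Put $a_k=x^*-2^{-k/2}$, $I_k=[a_k,a_{k+1}]$ and $R_k=2^k|I_k|=(1-2^{-1/2})2^{k/2}$. By the density property, the set

$$B_k=\{z\in[0,R_k]:g(a_k+2^{-k}z)<\delta\}$$

has measure $o(R_k)$.

*One attempt to cross $I_k$.* Fix $s\in\mathcal N_k$, and let $\tau$ be the first $n\ge s$ with $X_n\notin I_k$ or $n+1\notin\mathcal N_k$. Put $Z_n=2^k(X_n-a_k)$ for $s\le n\le\tau$, and $Z_n=Z_{n-1}-1$ for $n>\tau$. Up to time $\tau$ the increments are $D_n=-2^k\alpha_nU_n$, with $2^k\alpha_n\in(1/2,1]$. There are therefore $C_1,\gamma>0$, independent of $k$ and $s$, such that

$$E_{n-1}[D_n^2+e^{\lambda D_n}]\le C_1,\qquad P_{n-1}(D_n\le-\gamma)\ge\gamma,$$

$$E_{n-1}D_n\le-\gamma+C_1I\{n-1<\tau,\ Z_{n-1}\in B_k\}.$$

The second bound uses $P_{n-1}(U_n\ge2\gamma)\ge\eta_R-\omega(2\gamma)$, with $R=|x^*|+1$.

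Fix $m$ with $m\gamma\ge2+2C_1$, and put $Y_j=Z_{s+jm}$. The two displayed hypotheses of Lemma A.2 hold, with constants $m^2C_1+C_1^m$ and $\gamma^m$. For $1\le i<m$, Chebyshev's inequality and (C3) give

$$P_n(n+i<\tau,\ Z_{n+i}\in B_k)\le\frac{m^2C_1}{H^2}+\omega\big(2|B_k\cap[Z_n-H,Z_n+H]|\big).$$

Choose an integer $H$ and $\epsilon>0$ with $m^2C_1/H^2+\omega(2\epsilon)\le1/m$. Let $\mathcal B$ consist of the integers $l$ with $|B_k\cap[l-H,l+H+1]|>\epsilon$. Then

$$\#\mathcal B\le(2H+1)|B_k|/\epsilon=o(R_k).$$

If $\lfloor Y_{j-1}\rfloor\notin\mathcal B$, the next increment of $Y$ has conditional mean at most $-m\gamma+2C_1\le-1$.

On the event $A_s=\{a_k\le X_s\le a_k+|I_k|/4,\ X_\tau>a_{k+1}\}$, the process $Y$ starts at or below $R_k/4$ and reaches $R_k-m$. Lemma A.2, applied conditionally on $\mathcal F_s$, gives $P(A_s)\le e^{-\theta R_k/4}$ for large $k$.

*All attempts.* By (C2), $P(\xi_s<-k^2)\le Ce^{-\lambda k^2}$. Both bounds are summable over $s\in\mathcal N_k$ and $k$. So a.s., for all large $k$ and all $s\in\mathcal N_k$, the event $A_s$ fails and $\xi_s\ge-k^2$. For large $k$ the map $x\mapsto x+2^{-k}C(1+|x|)$ is increasing, so $X_{s-1}\le a_k$ implies

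$$X_s\le a_k+2^{-k}\big(C(1+|a_k|)+k^2\big)\le a_k+|I_k|/4.$$

Suppose $X_{n-1}\le a_k$ for some $n$ in such an epoch $\mathcal N_k$. Then the process does not exceed $a_{k+1}$ during the rest of the epoch. If it did, $A_s$ would occur with $s-1$ the last visit to $(-\infty,a_k]$ before the first such time. The next nonempty epoch $\mathcal N_{k'}$ thus starts from a value at most $a_{k'}$. By induction the process stays below $x^*$ forever. If $\liminf X_n<x^*$, such an $n$ exists, and (A.2) follows.

*Conclusion.* It suffices to exclude $\liminf X_n<a<b<\limsup X_n$ for each rational pair $a<b$. If $\{g>0\}\cap(a,b)$ has positive measure, this follows from (A.2) and the Lebesgue density theorem.

Otherwise, by (C3), a.s. $g(X_n)\le0$ whenever $n\ge1$ and $X_n\in[a,b]$. The series $\sum\alpha_n\xi_n$ converges a.s. Apply Lemma A.1 from a late time at which the process exceeds $b$, with $e_n=-\alpha_n\xi_n$, $v_n=0$ and $\rho=(b-a)/2$. Its hypothesis above $b$ follows from (C1). We find that the process never again falls below $a$.

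Finally, suppose $xg(x)\ge0$ for large $|x|$. If $X_n\to\infty$, then eventually $X_n-X_{n-1}\le-\alpha_n\xi_n$, which contradicts convergence of the series. The limit $-\infty$ is excluded in the same way. ∎

### A.2 Proof of Corollary 3.1

By reflection, assume $Ee^{-\lambda\xi}<\infty$ with $\lambda>0$. Condition (B1) gives (C3). If $P(\xi>K)>0$, then (C4) holds and Theorem 3.1 applies. Otherwise $\xi\le K$ a.s., and (B2) gives $P(\xi<-K)>0$, so Theorem 3.1 applies to $-X_n$. Necessity follows from Theorems 4.1 (a) and 4.2. ∎

## Appendix B: Proof of Theorem 4.1, with Technical Lemmas

We assume (A2) and (B1), and take $X_0$ to be standard normal. The first lemma does not require monotone step sizes.

**Lemma B.1.** (i) Suppose $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. For each $\epsilon>0$ there is an a.s. finite time, not depending on $g\in\mathcal G_K$, after which $|X_n|\le1+\epsilon$.

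(ii) The law of $(X_0,\dots,X_n)$ is continuous in total variation as a function of $(g,\alpha_1,\dots,\alpha_n)\in\mathcal G_K\times(0,\infty)^n$.

*Proof.* (i) Let $\rho=\epsilon/3$. Take a time $s$ after which $K\alpha_n\le\rho$ and all sums of consecutive $\alpha_n\xi_n$ have modulus at most $\rho$. For every $g$ we have $|X_s|\le|X_0|+\sum_{i\le s}\alpha_i(K+|\xi_i|)$. Apply Lemma A.1 to $X_n$ and $-X_n$ from time $s$, with $a=-\infty$, $b=-1-\rho$ and $v_n=K\alpha_n$.

(ii) Let $\Delta_i(x)$ be the total variation distance between the laws of $\alpha_i(g(x)+\xi)$ and $\tilde\alpha_i(\tilde g(x)+\xi)$. The distance between the joint laws is at most $\sum_iE\Delta_i(X_{i-1})$. Translations and dilations are continuous in $L_1$, so $\Delta_i\to0$ locally in measure as $(\tilde g,\tilde\alpha)\to(g,\alpha)$. Since $X_{i-1}$ has a density, the bound tends to zero. ∎

For a Borel set $V$, a *$V$-process* is a sequence

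$$Z_j=Z_{j-1}-t_j(u_j+\xi_j),$$

where $Z_0$ and $t_j\in[1/2,1]$ are constants, $u_j\in[-K,K]$ is a Borel function of $\xi_1,\dots,\xi_{j-1}$, and $u_j=-K$ whenever $Z_{j-1}\in V$. A periodic set $V$ is a *ratchet* if there is an $m$ such that $E[Z_m-Z_0]\ge1$ for every $V$-process.

To show that $V$ is a ratchet, it is enough to find $m$, $c_0>0$ and a function $\Theta$, with $\Theta(z)-bz$ bounded for some $b>0$, such that

$$E\Theta(Z_m)\ge\Theta(Z_0)+c_0\quad\text{for every $V$-process.} \tag{B.1}$$

Indeed, conditioning and iterating gives $bE[Z_{jm}-Z_0]\ge jc_0-O(1)$.

**Lemma B.2.** If $|\xi|\le K$ a.s., there are ratchets of arbitrarily small density.

*Proof.* Let $0<\epsilon<1$, $L=2K/\epsilon$ and $V_\delta=\delta\mathbb Z+[0,\epsilon\delta]$. As $\delta\to0$,

$$P(\xi\le0,\ y-t\xi\in V_\delta)\to\epsilon P(\xi\le0)>0,$$

uniformly in $y\in\mathbb R$ and $t\in[1/2,1]$. This is immediate for a step function density, and follows in general by $L_1$ approximation. Fix $\delta$, with $L/\delta$ an integer, so that these probabilities are at least some $p>0$. The set

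$$V=V_\delta\cup(L\mathbb Z+[0,2K])$$

is periodic, with density at most $2\epsilon$.

Every step of a $V$-process has modulus at most $2K$, and steps from $V$ are nonnegative. Hence $\lfloor Z_j/L\rfloor$ is nondecreasing. With probability at least $p^m$ we have $\xi_j\le0$ and $Z_j\in V_\delta$ for $j=1,\dots,m$. On that event $Z_m-Z_0\ge-K+(m-1)K/2$, which is at least $L$ for large $m$. So (B.1) holds with $\Theta(z)=\lfloor z/L\rfloor$. ∎

For heavy tails we first select suitable scales. Write $\bar F(x)=P(|\xi|>x)$.

**Lemma B.3.** Suppose (B3) fails. There is a sequence $T\to\infty$ along which, with $p$ and $\theta$ defined by $p=\bar F(T)=2e^{-3\theta T}$, we have $\theta\to0$ and

$$\bar F(x)\le2e^{-3\theta x}\ \ (0\le x\le T),\qquad E[|\xi|;|\xi|>T]\le3pT. \tag{B.2}$$

*Proof.* The function $H=\log(2/\bar F)$ is continuous, and $\liminf_{x\to\infty}H(x)/x=0$. For small $\epsilon>0$, let $T_0$ be the first solution of $H(x)=\epsilon x$. Then $T_0\to\infty$ as $\epsilon\to0$. Since the variance is finite, $x^{3/2}\bar F(x)$ attains its maximum over $[T_0,\infty)$ at some $T$. Thus

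$$H(x)\ge h(x):=H(T)+\tfrac32\log(x/T),\qquad x\ge T_0.$$

Integrating the resulting bound on $\bar F$ over $x>T$ gives the second part of (B.2).

Taking $x=T_0$, and using $H(T_0)\ge3/2$ for small $\epsilon$, gives

$$H(T)\le H(T_0)+\tfrac32(T/T_0-1)\le\epsilon T.$$

Hence $3\theta\le\epsilon$, and $H(x)\ge3\theta x$ on $[0,T_0]$. By Chebyshev's inequality, $h(1)\ge\frac12\log T-O(1)\ge3\theta$. As $h$ is concave and $h(T)=3\theta T$, we have $h(x)\ge3\theta x$ on $[1,T]$. This covers the remaining range $[T_0,T]$. ∎

**Lemma B.4.** If (A3) holds and (B3) fails, there are ratchets of arbitrarily small density.

*Proof.* The whole line is a ratchet. It therefore suffices to reduce the density of a given ratchet $V$ by a factor less than one that depends only on the constant $c$ of (A3).

Let $m$ be the integer associated with $V$, and take $T,p,\theta$ from Lemma B.3. Put $G=cT/16$, and let $L$ be the least multiple of a fixed period of $V$ with $L\ge84T/c$. Define

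$$V'=V\setminus(L\mathbb Z+[L-3G,L-2G]).$$

As $T\to\infty$, the ratio of the densities of $V'$ and $V$ tends to $1-c^2/1344$. We show that $V'$ is a ratchet for large $T$. The error terms below are uniform over $V'$-processes, with $V$ and $m$ fixed. Note that $\theta T\to\infty$.

By periodicity assume $Z_0=z\in[0,L)$. Put

$$S=Z_m-z,\qquad W=\sum_{j\le m}(K+|\xi_j|),\qquad W_j=W-|\xi_j|.$$

If $z\notin(L-4G,L-G)$, the process coincides with a $V$-process on $\{W<G\}$. Hence

$$ES\ge1-2E[W;W\ge G]\ge1/2\qquad\text{for }z\notin(L-4G,L-G). \tag{B.3}$$

*The test function.* Let $\Psi(y)=1-e^{-\theta y}$. Define Lipschitz functions $\Phi$ and $\Gamma$, vanishing at $0$, by their $L$-periodic derivatives. Let $\Phi'=\Psi'$ on $[0,L)$. Let $\Gamma'$ be continuous, equal to $1$ on $[0,L-5G]$, equal to $0$ on $[L-4G,L-G]$, and linear on the two remaining intervals. We verify (B.1) for

$$\Theta=\Phi+8mp\,\Gamma.$$

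Since $\Gamma'$ has Lipschitz constant $1/G$, (B.3) gives

$$E\Gamma(z+S)-\Gamma(z)\ge\Gamma'(z)ES-EW^2/G\ge\Gamma'(z)/2-o(1). \tag{B.4}$$

Let $\Phi_0=\Phi$ on $(-\infty,L]$ and $\Phi_0=\Psi$ on $(L,\infty)$, and put $\Delta=\Phi_0(z+S)-\Phi(z)$. For large $T$ the definitions give

$$\Phi_0\ge\Psi,\qquad\Phi(y)\ge\Phi_0(y)+\tfrac12I\{y\ge L+G\},\qquad\Delta\ge-2-W/L. \tag{B.5}$$

*Blocks without a large jump.* Let $Q=\{\max_{j\le m}|\xi_j|\le T\}$. We have

$$\Delta\ge e^{-\theta z}(1-e^{-\theta S})\ge\theta e^{-\theta z}\big(S-W(e^{\theta W}-1)\big).$$

On $Q$, for $\theta\le1$, (B.2) bounds $e^{\theta W}$ by $e^{mK}\prod_j(2/\bar F(|\xi_j|))^{1/3}$. This product is square integrable, because the $\bar F(|\xi_j|)$ are independent uniform variables. As $W$ is square integrable and $\theta\to0$, dominated convergence gives

$$E[\Delta;Q]\ge\theta e^{-\theta z}(ES-o(1)). \tag{B.6}$$

*The case $z\le L-5G$.* By (B.3) and (B.6), $E[\Delta;Q]\ge0$. By (B.2) and (B.5),

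$$E[\Delta;Q^c]\ge-\sum_jE[2+W/L;\ |\xi_j|>T]\ge-3mp.$$

With (B.4), the expected increment of $\Theta$ is at least $mp-o(p)$.

*The case $z>L-5G$.* Now $e^{-\theta z}\le e^{-\theta L/2}=o(p)$, so $E[\Delta;Q]\ge-o(p)$. By independence and (B.2),

$$E[2+W/L;\ |\xi_j|>T,\ W_j>G]=o(p).$$

The rest of $Q^c$ is the disjoint union of the events $J_j=\{|\xi_j|>T,\ W_j\le G\}$. On $J_j$ there are two possibilities.

- If $|\xi_j|\le L/2$, then $z+S\ge L/4$ and $\Delta\ge-e^{-\theta L/4}=-o(1)$.
- If $|\xi_j|>L/2$, then $\Delta\ge-7|\xi_j|/L$. By (B.2) this contributes at least $-21pT/L\ge-cp/4$.

Thus $E\Delta\ge-mcp/4-o(p)$.

On each of the disjoint events $\{\xi_j<-cT,\ W_j\le G\}$ we have $S\ge cT/2-G=7G$, and hence $z+S\ge L+G$. By (A3) their total probability is at least $mcp(1-o(1))$. By (B.4) and (B.5), the expected increment of $\Theta$ is at least $mcp/2-mcp/4-o(p)$. So (B.1) holds for large $T$. ∎

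The last lemma places scaled copies of a ratchet along a planned route from $-1$ to $1$.

**Lemma B.5.** Suppose (A1) holds and there are ratchets of arbitrarily small density. Given $g\in\mathcal G_K$, $\epsilon>0$ and $N$, there is $\tilde g\in\mathcal G_K$ with $|\{\tilde g\ne g\}|\le4\epsilon$ whose process satisfies

$$P(X_n>1\text{ for some }n\ge N)>1-\epsilon.$$

*Proof.* Take a ratchet $V$ of density at most $\epsilon$, with period $L$ and associated integer $m$. Divide $\mathcal N_k$ into $q_k$ blocks of $m$ steps, followed by a remainder of fewer than $m$ steps. The numbers $\ell_k=2^{-k}q_k$ have infinite sum. Given a large $k_0$, we may therefore stop at the end of a block in some epoch $k_1$, reducing $q_{k_1}$ accordingly, so that $\sum_{k=k_0}^{k_1}\ell_k=3$.

For $k_0\le k\le k_1$ put $\rho_k=2^{-k/4}$ and

$$z_{k_0}=-\tfrac32,\qquad z_{k+1}=z_k+\ell_k-3\rho_k,\qquad I_k=[z_k-3\rho_k,\ z_k+\ell_k+\rho_k].$$

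Let $\tilde g=-K$ on $[-1,1]\cap\bigcup_k(I_k\cap2^{-k}V)$, and $\tilde g=g$ elsewhere. The modified set has measure at most $\epsilon\sum_k(\ell_k+4\rho_k+2^{-k}L)$. For large $k_0$ this is at most $4\epsilon$, all the times considered exceed $N$, and $z_{k_1+1}>1$.

Let $g_k$ equal $-K$ on all of $2^{-k}V$, and $\tilde g$ elsewhere. Then $g_k=\tilde g$ on $I_k\cap(-\infty,1]$. For the $l$th block of epoch $k$, let $S_l$ be the displacement obtained by running that block with $g_k$, from the actual position and with the actual noise. Since $V$ is a ratchet, the conditional mean of $S_l$ given the past is at least $2^{-k}$. Let $e_l$ be $S_l$ minus that mean.

Consider the event on which:

- the process is at least $-3/2$ at the last time $n$ with $\alpha_n>2^{-k_0}$;
- in each epoch $k$, the sum of $2^{-k}(K+|\xi_n|)$ over any block, or over the remainder, is at most $\rho_k/2$;
- in each epoch $k$, every sum of consecutive $e_l$ has modulus at most $\rho_k/2$.

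By the inequalities of Chebyshev and Doob, the last two conditions fail in epoch $k$ with probability $O((q_k+1)4^{-k}\rho_k^{-2})$. This is $O(2^{-k/2})$, since $q_k\le3\cdot2^k$. With Lemma B.1 (i), the event has probability greater than $1-\epsilon$ for large $k_0$.

Suppose that on this event the process never exceeds $1$ at the times considered. If it enters epoch $k$ at or above $z_k$, apply Lemma A.1 to the block endpoints, with

$$a=z_k-2\rho_k,\qquad b=z_k+\ell_k,\qquad\rho=\rho_k,\qquad v_l=2^{-k}.$$

A block starting in $[a,b]$ stays in $I_k\cap(-\infty,1]$, so its displacement is $S_l$ and $d_l\ge2^{-k}$. For every block $|d_l|\le\rho_k$. The last block thus ends at or above $z_k+\ell_k-2\rho_k$, and the epoch ends at or above $z_{k+1}$. By induction the process reaches $z_{k_1+1}>1$, a contradiction. ∎

### B.1 Proof of Theorem 4.1

Define

$$O_N^\pm=\{g\in\mathcal G_K:P(\pm X_n>1-1/N\text{ for some }n\ge N)>1-1/N\}.$$

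By Lemma B.1 (ii) these sets are open in $L_1$. They are hence also open in the stronger complete metric $|\{g\ne\tilde g\}|$. By Lemmas B.2, B.4 and B.5, $O_N^+$ is dense in both metrics. The hypotheses are invariant under reflection, so the same is true of $O_N^-$.

By Baire's theorem, the intersection of all these sets is residual and dense in both metrics. For $g$ in the intersection, Lemma B.1 (i) and Fubini's theorem show that the process oscillates from almost every starting value.

To obtain every starting value, apply this result to the sequence $\alpha_2,\alpha_3,\dots$, and note that $X_1$ always has a density. ∎

## Appendix C: Proofs of Theorems 4.2 and 4.3

We again take $X_0$ to be standard normal, which suffices by Fubini's theorem.

### C.1 Proof of Theorem 4.2

Take increasing compact null sets $B_i$ whose union $B$ carries the singular part of the law of $\xi$. Then $s=P(\xi\in B)>0$, and the law is absolutely continuous off $B$. Put $\kappa=K/4$ and $\Sigma=\{0,\pm\kappa,\pm2\kappa,\pm3\kappa\}$. Let $a_1,a_2,\dots$ list the values taken by the step sizes, each infinitely often. For Borel $f$ and $\sigma\in\Sigma^n$, let $X^{f,\sigma}$ start at $X_0$ and satisfy

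$$X_j^{f,\sigma}=X_{j-1}^{f,\sigma}-\alpha_j\big(f(X_{j-1}^{f,\sigma})+\sigma_j+\xi_j\big),\qquad j\le n.$$

*Encoding the step size.* Start with $f_0=0$ and $\eta_0=\kappa s/2$. Given $f_{i-1}$ and $\eta_0,\dots,\eta_{i-1}$, put $\delta_i=2^{-i}a_i\min_{j<i}\eta_j$ and

$$f_i(x)=\frac1{a_i}\left(x-\delta_i\left\lfloor\frac{x-a_if_{i-1}(x)}{\delta_i}\right\rfloor\right).$$

Then $0\le f_i-f_{i-1}<\delta_i/a_i$ and $x-a_if_i(x)\in\delta_i\mathbb Z$. Between the points of a locally finite set, $f_i$ is affine with slope $1/a_i$. The set $C_i=\delta_i\mathbb Z-a_i(\Sigma+B_i)$ is closed and null.

Suppose $\alpha_n>a_i$. For $j\le n$ the map $x\mapsto x-\alpha_jf_i(x)$ is piecewise affine with nonzero slope. So each $X_j^{f_i,\sigma}$ has a density, and a.s. avoids both $C_i$ and the discontinuities of $f_i$. In particular $X_n^{f,\sigma}\to X_n^{f_i,\sigma}$ a.s. as $f\to f_i$ uniformly.

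There are only finitely many such pairs $(n,\sigma)$. We may therefore choose $\eta_i>0$ so that the set $O_i=\{x:\operatorname{dist}(x,C_i)\le a_i\eta_i\}$ satisfies $|O_i\cap[-i,i]|\le2^{-i}$ and

$$P(X_n^{f,\sigma}\in O_i)\le2^{-i}\quad\text{whenever }\sup|f-f_i|\le\eta_i,\ \alpha_n>a_i,\ \sigma\in\Sigma^n. \tag{C.1}$$

This completes the induction. From now on let $f=\lim f_i$, which satisfies $\sup|f-f_i|\le\eta_i$ for all $i\ge0$.

*Decoding.* Let $D_a$ be the set of points lying in $O_i$ for infinitely many $i$ with $a_i=a$. It is null by the Borel–Cantelli lemma. By (A1) we may assign signs $\chi(a)=\pm1$ so that $\chi(\alpha_n)$ alternates between finite runs, and the sums of $\alpha_n$ over successive runs tend to infinity. Put $h(x)=\chi(a)$ if there is a least $a$ with $x\in D_a$, and $h(x)=0$ otherwise. Define

$$g(x)=f(x)+\kappa h(x)+2\kappa\operatorname{sgn}(x)I\{|x|>1\}.$$

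Then $g$ is Borel and $|g|\le K$. Its process has three properties.

- Since $g-f$ takes values in $\Sigma$, $X_n$ equals one of the finitely many $X_n^{f,\sigma}$. By (C.1), a.s. $X_n\notin D_a$ for all $a<\alpha_n$.
- If $\xi_n\in B$, then $X_n\in O_i$ for all large $i$ with $a_i=\alpha_n$. Hence $X_n\in D_{\alpha_n}$.
- On $\{\xi_n\notin B\}$, $X_n$ a.s. avoids the null set $\bigcup_aD_a$.

Therefore $h(X_n)=\chi(\alpha_n)I\{\xi_n\in B\}$ a.s. For $n\ge2$ we may write $X_n=X_{n-1}+d_n+e_n$, where

$$e_n=-\alpha_n\big(\xi_n+\kappa\chi(\alpha_{n-1})(I\{\xi_{n-1}\in B\}-s)\big),$$

$$d_n=-\alpha_n\big(f(X_{n-1})+\kappa s\chi(\alpha_{n-1})+2\kappa\operatorname{sgn}(X_{n-1})I\{|X_{n-1}|>1\}\big).$$

The series $\sum e_n$ converges a.s., and $d_n\to0$. Outside $[-1,1]$, $d_n$ points inward and has modulus at least $\kappa\alpha_n/2$. Lemma A.1 gives $\limsup|X_n|\le1$.

If $\chi(\alpha_{n-1})=-1$ and $X_{n-1}\le1$, then $d_n\ge\kappa s\alpha_n/2$. Applying Lemma A.1 over these runs gives $\limsup X_n\ge1$. The other runs give $\liminf X_n\le-1$. ∎

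### C.2 Proof of Theorem 4.3

The strictly positive sequences form a $G_\delta$ subset $\mathcal A$ of $\ell_2$, so $\mathcal G_1\times\mathcal A$ is completely metrizable. The pairs with $\sum\alpha_n=\infty$ are residual. Define $O_N^\pm$ as in Section B.1, now as sets of pairs. By Lemma B.1, Baire's theorem and reflection, it suffices to show that $O_N^+$ is dense.

Fix $(g,\alpha)$ and a small $\beta>0$. Take $\ell\le\beta/100$ with $1/\ell$ an integer, and call the points of $\ell\mathbb Z\cap[-1,1]$ *wells*. Approximate $g$ on $[-1,1]$ by a function that is a nonzero constant between successive wells. Within $[-1,1]$, change it to $-1$ on $[r-w,r)$ and to $1/10$ on $[r,r+w]$, for each well $r$. If $\ell$ and $w/\ell$ are small, the result $\tilde g\in\mathcal G_1$ is as close to $g$ as we wish.

Between successive wells $\tilde g$ changes sign exactly once. These points divide the line into intervals, each containing one well. Let $r(x)$ be the well in the interval containing $x$. Then $r(x)\ge\min\{1,x-\ell\}$, and the drift points toward $r(x)$ with modulus bounded below.

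Since $P(\xi>1)>0.15$, we may choose $\gamma\le\beta/100$, and then $\gamma'\le\gamma$, with the following property. After a step of size $\gamma$ from within $\gamma'$ of a well $r<1$, the mean of $\tilde g$ at the new position is at most $-1/20$.

After a late index $n_0\ge N$, insert $q=\lceil150/\beta\rceil+1$ cycles into the sequence $\alpha$. Each cycle consists of $i^3$ steps of size $i^{-2}$, one step of size $\gamma$, and one of size $\beta$. The first phase has total step length $i$ and noise variance $1/i$. By Lemma A.1 and Doob's inequality, its endpoint converges in probability to $r(x)$ as $i\to\infty$, for all but finitely many starting points $x$.

The position at the start of each cycle has a density. We may therefore choose $i\ge\beta^{-2}$ for each cycle in turn so that, with probability at least $1-\beta$, the first phase of every cycle $j$ ends within $\gamma'$ of the corresponding well $r_j$.

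On this event, if $r_j<1$, the last two steps of cycle $j$ have conditional mean displacement at least $\beta/20-\gamma$. Let $e_j$ be their centered displacement. The $e_j$ are martingale differences of variance $O(\beta^2)$. If no $r_j$ equals $1$, then

$$r_{j+1}\ge r_j-\gamma'+\beta/20-\gamma+e_j-\ell\ge r_j+\beta/50+e_j.$$

Summing forces $\sum_{j<q}e_j\le-1$, which has probability $O(q\beta^2)=O(\beta)$. So with probability $1-O(\beta)$ the process comes within $\gamma'$ of $1$ after time $N$, and the new pair lies in $O_N^+$ for small $\beta$.

The squares of the inserted step sizes sum to at most $3q\beta^2=O(\beta)$. For small $\beta$ and large $n_0$ the new sequence is thus close to $\alpha$ in $\ell_2$. ∎
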